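# Optimal Width for Efficient Online Neural Regression and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Neural Contextual Bandits (NeuCBs) compete with the networks in a ball of radius $\rho$ around a random initialization, and they require the width $m$ to be a large power of the horizon $T$. We determine how much width an efficient algorithm needs. Up to factors $T^{\eta}$ with $\eta>0$ arbitrarily small, the best regret attainable in polynomial time is $\rho\sqrt T+\rho^2T/\sqrt m$ for online regression, and $\sqrt\rho\,T^{3/4}+\rho^2T/\sqrt m$ for bandits with a fixed number of arms. The critical widths are therefore $\rho^2T$ and $\rho^3\sqrt T$.

This holds for smooth networks of any fixed depth and for ReLU networks with one hidden layer. The lower bound on the second term covers all polynomial-time algorithms, proper or not, and assumes the hardness of sparse noisy parity. For ReLU networks the upper bound cannot come from linearization, whose error is of order $\rho^{4/3}m^{-1/6}$. We show that, up to a total error of nearly $\rho^2/\sqrt m$, the nonlinear contribution of each neuron is determined by its displacement along a constant number of observed contexts. This yields a new algorithm that lowers the required width from $\rho^2T^3$ to essentially $\rho^2T$.

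## 1 Introduction

In a contextual bandit, a learner repeatedly sees $K$ context vectors, selects one, and observes a noisy loss for that choice only. Foster and Rakhlin (2020) reduced this problem to online regression, with no distributional assumption on the contexts. Deb et al. (2023) proposed solving the regression problem with a wide neural network. Their comparator class, like that of earlier NeuCB analyses (Zhou et al., 2020), is a ball around the random initialization.

These analyses use width to make the network nearly linear on the ball. What remains of the nonlinearity is paid for in every round, so the width must grow with $T$. We ask whether this cost belongs to the analysis, to gradient descent, or to the problem.

### 1.1 Research Gaps in Online Neural Regression

1. **No lower bound on the width.** Deb et al. (2023) take $m=\Omega(T^5)$. To our knowledge, no result shows that an efficient algorithm needs any given power of $T$.

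2. **The ReLU barrier.** Bounds based on almost convexity (Chen et al., 2021) pay $\rho^2/\sqrt m$ per round for smooth activations. For ReLU they pay $\rho^{4/3}m^{-1/6}$ (Allen-Zhu et al., 2019; Cao and Gu, 2019), which is the true order of the linearization error.

3. **The target rate.** Deb et al. (2023) state $O(\log T)$ regression regret, and their proof concludes that the cumulative loss itself is $O(\log T)$. This cannot hold with instance-independent constants: fair coin labels satisfy their realizability assumption and force expected loss $\Omega(T)$. We do not use their bounds.

| Network | Method | Regression regret | Width needed for $\rho\sqrt T$ |
|---|---|---|---|
| Smooth, fixed depth | Linearization (known) | $\rho\sqrt T+\rho^2T/\sqrt m$ | $\rho^2T$ |
| ReLU | Linearization (known) | $\rho\sqrt T+\rho^{4/3}T/m^{1/6}$ | $\rho^2T^3$ |
| ReLU, one hidden layer | NeuAnchor (this work) | $\rho\sqrt T+\rho^2T/\sqrt m$ | $\rho^2T$ |
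| Rows 1 and 3 | Lower bound in polynomial time (this work) | $\rho\sqrt T+\rho^2T/\sqrt m$ | $\rho^2T$ |

*Table 1: Comparison with prior work, omitting factors $T^\eta$.*

### 1.2 Our Contributions

1. **Structure of wide ReLU networks.** Every network in the ball is close to a linear model plus one correction per neuron, and each correction depends on $O(1)$ observed contexts (Theorem 3.2).
2. **An algorithm past the ReLU barrier.** NeuAnchor learns these corrections in polynomial time (Theorem 3.3).
3. **Matching lower bounds.** Assuming sparse noisy parity is hard, no efficient algorithm improves the term $\rho^2T/\sqrt m$ by a power of $T$ (Theorem 3.4). For one hidden layer, exponential time removes this term (Proposition 3.6).
4. **Bandits.** We obtain the optimal exponent under exact realizability (Corollary 4.3).

## 2 Neural Online Regression: Setting and Formulation

**Problem Formulation:** In round $t\in[T]$ the learner sees $x_t\in\mathbb R^d$, predicts $p_t\in[0,1]$, and observes $y_t\in[0,1]$.

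**Neural Architecture:** With $L$ hidden layers of width $m$, let
$$\psi_0(x)=x,\qquad z_\ell=W_\ell\psi_{\ell-1},\qquad \psi_\ell=\phi(z_\ell)/\sqrt m,\qquad f(\theta;x)=\langle v,\psi_L(x)\rangle .$$
At the initialization $\theta_0$, the entries of each $W_\ell$ are $\mathcal N(0,1)$ and those of $v$ are uniform signs, all independent. This is the usual Neural Tangent Kernel scaling (Jacot et al., 2018). Deb et al. (2023) normalize the first and last layers differently. We center the output and define
$$F(\theta;x)=\tfrac12+f(\theta;x)-f(\theta_0;x),\qquad \mathcal B_\rho=\{\theta:\|\theta-\theta_0\|_2\le\rho\}.$$
Throughout, $1\le\rho\le\min\{m^{1/4},\sqrt T\}$. At the upper end of this range the rates are already linear in $T$.

**Assumption 1 (Architecture).** One of the following holds.

- **(S)** $L$ is fixed, and $\phi$ is $C^\infty$ and not affine, with each derivative of order at least one bounded. Examples are tanh, sigmoid, softplus and GELU.
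- **(R)** $L=1$ and $\phi(z)=z_+$.

**Assumption 2 (Contexts).** Contexts lie in a finite subset $\mathcal X$ of the unit ball, fixed before $\theta_0$ is drawn. The adversary sees $\theta_0$ and chooses contexts and labels adaptively. We write $H=\log(3mT|\mathcal X|)$.

**Remark 2.1.** If the context sequence is fixed in advance, then $H=O(\log mT)$ in any dimension. Arbitrary contexts in the unit ball can be rounded to a fine grid, giving $H=O(d\log(mdT))$.

**Regret:** The learner knows $\theta_0,\rho,T,H$. Its regret is
$$\mathrm R(T)=\mathbb E\Big[\sum_{t=1}^T(p_t-y_t)^2-\inf_{\theta\in\mathcal B_\rho}\sum_{t=1}^T(F(\theta;x_t)-y_t)^2\Big],$$
where the expectation includes $\theta_0$.

**Notation:** *Efficient* means randomized time polynomial in $(T,m,d)$. We assume that $\phi$ and its derivatives can be evaluated efficiently, and we suppress arithmetic rounding errors. Constants $c,C$ may depend on $L$, $\phi$ and any parameter declared fixed. We write $\Delta=\theta-\theta_0$ and $\nabla f_0(x)=\nabla_\theta f(\theta_0;x)$.

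## 3 Neural Online Regression: Regret Bounds

### 3.1 Regret bounds for Smooth Activations

The smooth upper bound is essentially known (Liu et al., 2020; Chen et al., 2021). Appendix B.1 proves the version we need, with quadratic dependence on $\rho$ at every depth.

**Proposition 3.1.** *In case (S), online gradient descent on the features $\nabla f_0$ has $\mathrm R(T)\le C\rho\sqrt T+C\rho^2T\sqrt{H/m}$.*

### 3.2 Regret bounds for ReLU

Let $w_j$ and $v_j$ be the initial weights of neuron $j$. Let $\Delta_j\in\mathbb R^d$ be the displacement of $w_j$, and put $g_j(x)=\langle w_j,x\rangle$. Define
$$\Gamma(g,u)=(g+u)_+-g_+-u\,\mathbf 1\{g>0\}.$$
This function is 1-Lipschitz in $u$, lies in $[0,|u|]$, and vanishes when $|u|\le|g|$. Expanding the network and applying Cauchy–Schwarz to the cross term between the layers gives
$$\Big|F(\theta;x)-\tfrac12-\langle\nabla f_0(x),\Delta\rangle-\frac1{\sqrt m}\sum_jv_j\Gamma\big(g_j(x),\langle\Delta_j,x\rangle\big)\Big|\le\frac{\rho^2}{\sqrt m}.\tag{1}$$

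The sum in (1) can be of order $\rho^{4/3}m^{-1/6}$. To see this, fix a context, take the $(m\rho)^{2/3}$ neurons with $v_j=1$ that are closest to their kinks, and push them across. Our main structural result says that such large values have a short description.

**Theorem 3.2 (Few anchors per neuron).** *Fix an integer $J\ge1$. In case (R), the following holds with probability $1-C/T$ over $\theta_0$, simultaneously for all $\theta\in\mathcal B_\rho$ and all sequences $x_1,x_2,\ldots\in\mathcal X$. Each neuron $j$ can be assigned at most $J^2$ rounds, called its anchors, so that for every $t$,*
$$\sum_j\Big|\Gamma\big(g_j(x_t),\langle\Delta_j,x_t\rangle\big)-\Gamma\big(g_j(x_t),\langle\Delta_j,\Pi_{j,t}x_t\rangle\big)\Big|\le C\,m^{2/J}\log(2m)\,\rho(\rho+\sqrt H).$$
*Here $\Pi_{j,t}$ projects onto the span of the contexts at the anchors of $j$ up to and including round $t$. Whether $t$ is an anchor depends only on $\theta_0,\theta,x_1,\ldots,x_t$.*

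*Proof sketch.* The full proof is in Appendix B.2.

1. **Select greedily.** When many neurons are near their kinks at $x_t$, and $x_t$ is far from their current spans, make $t$ an anchor for all of them.
2. **Count the selected rounds.** Each neuron has limited capacity, and each selected round uses the capacity of many neurons. So few rounds are selected.
3. **Few neurons fill up.** A Gaussian vector is unlikely to be nearly orthogonal to $J$ well-separated directions from a short list. The list is short enough for a union bound over all its possible values. ∎

The learner does not know the anchors, but each neuron has only polynomially many possibilities. Let
$$\mathcal T=\{2^i\rho/\sqrt m:0\le i\le\lceil\log_2\sqrt m\rceil\}.$$
An *expert* $e$ consists of a neuron $j$, a scale $\tau\in\mathcal T$, at most $J^2$ rounds $t_1<t_2<\cdots$, and a vector $c\in m^{-1}\mathbb Z^{J^2}$ with $\|c\|\le1$. Let $\bar x_1,\bar x_2,\ldots$ be the Gram–Schmidt orthonormalization of $x_{t_1},x_{t_2},\ldots$, with dependent vectors replaced by zero. The expert outputs
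$$h_{e,t}=\frac{v_j}{\sqrt m}\,\Gamma\Big(g_j(x_t),\ \tau\sum_{i:\,t_i\le t}c_i\langle\bar x_i,x_t\rangle\Big),\qquad |h_{e,t}|\le\sigma_e:=\frac\tau{\sqrt m}.$$
There are $M=(2mT)^{O(J^2)}$ experts.

> **Algorithm 1: NeuAnchor**
>
> Set $\vartheta_1=0$ and $\omega_{e,1}=1/M$ for every expert $e$. For $t=1,\ldots,T$:
>
> 1. Receive $x_t$ and compute $u_t=\frac12+\langle\vartheta_t,\nabla f_0(x_t)\rangle+\sum_e\omega_{e,t}h_{e,t}$.
> 2. Predict $p_t$, the projection of $u_t$ onto $[0,1]$. Observe $y_t$ and set $r_t=p_t-y_t$.
> 3. Update $\vartheta_{t+1}=\vartheta_t-\frac{\rho}{\sqrt T}r_t\nabla f_0(x_t)$.
> 4. Update $\omega_{e,t+1}=\omega_{e,t}\big(1-\frac{r_th_{e,t}}{2\sigma_e\sqrt T}\big)$ for every $e$.

**Theorem 3.3 (Regret bound for ReLU).** *Fix $\eta>0$ and let $J=\lceil3/\eta\rceil$. In case (R), NeuAnchor is efficient and*
$$\mathrm R(T)\le C\rho\sqrt T\log(2mT)+C\,m^{\eta}\,\frac{\rho(\rho+\sqrt H)}{\sqrt m}\,T.$$

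### 3.3 Lower bounds

For $S\subseteq[n]$ let $\chi_S(a)=\prod_{i\in S}a_i$. A *noisy parity example* is a pair $(a,b)$, where $a$ is uniform on $\{\pm1\}^n$ and $b$ is $\chi_S(a)$ flipped independently with probability $1/4$.

**Assumption 3 (Sparse noisy parity).** For every $c$ there is a $k$ such that no randomized algorithm running in time $O(n^c)$ recovers every $S$ of size $k$ from such examples, with probability $2/3$, for all large $n$.

This is a standard assumption. Known algorithms take time $n^{\Theta(k)}$ (Valiant, 2015), and statistical query algorithms need $n^{\Omega(k)}$ (Blum et al., 1994).

In all lower bounds, $m=\lceil T^\alpha\rceil$ and $\rho=T^\beta$, with $\alpha,\beta$ fixed and $0<\beta\le\min\{\alpha/4,1/2\}$.

**Theorem 3.4 (Computational lower bound).** *Fix $\eta>0$ and suppose Assumptions 1 and 3 hold.*

*(a) No efficient algorithm guarantees $\mathrm R(T)\le T^{1-\eta}\rho^2/\sqrt m$ for all large $T$, even when $d,H\le T^\eta$.*

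*(b) In case (R), let $d=\lceil T^{\alpha'}\rceil$ with $\alpha'>0$ fixed and $\rho^2d\le m$. No efficient algorithm guarantees $\mathrm R(T)\le T^{1-\eta}\rho\sqrt{d/m}$ for all large $T$, even when $H=O(d\log T)$.*

*Proof sketch.* The full proof is in Appendix C.

1. **Deliver the input.** We choose contexts so that a fixed linear readout of $\psi_{L-1}$ returns $a$.
2. **Free some neurons.** On these contexts $\psi_{L-1}$ lies almost in a space of small dimension. Erasing a neuron's initial weights on that space is cheap.
3. **Plant the parity.** A group of $k+1$ freed neurons computes $\chi_S/\sqrt m$. The ball has room for nearly $\rho^2$ groups.
4. **Recover $S$.** A learner with smaller regret detects the parity. ∎

Part (b) shows that the $\sqrt H$ term of Theorem 3.3 is also necessary. The first term of the upper bounds is necessary unconditionally.

**Proposition 3.5 (Statistical lower bound).** *Under Assumption 1, for large $T$, every algorithm has $\mathrm R(T)\ge c\rho\sqrt T$ on some instance with $d\le T$ and $H=O(\log T)$.*

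**Proposition 3.6 (Unbounded computation).** *Under Assumption 1 with $L=1$, an algorithm running in time exponential in $d$ has $\mathrm R(T)\le C\rho\sqrt T\,(d+H)\log(2mdT)$.*

**Remark 3.1.** On the instances of Theorem 3.4(a), Proposition 3.6 gives regret $\tilde O(\rho T^{1/2+\eta})$. For one hidden layer, widths up to $\rho^2T$ are thus needed purely for computational reasons.

## 4 Neural Contextual Bandits: Formulation and Regret Bounds

In round $t$ the learner sees $x_{t,1},\ldots,x_{t,K}\in\mathcal X$, selects an arm $i_t$, and observes a loss $y_t\in[0,1]$.

**Assumption 4 (Realizability).** There is $\theta^*\in\mathcal B_\rho$, chosen with knowledge of $\theta_0$, such that $h=F(\theta^*;\cdot)$ takes values in $[0,1]$ on the offered contexts. Given the past and the selected context, $y_t$ has mean $h(x_{t,i_t})$.

The regret is $\mathrm{Reg}_{\rm CB}(T)=\mathbb E\sum_t\big(h(x_{t,i_t})-\min_ih(x_{t,i})\big)$. We use the reduction of Foster and Rakhlin (2020), which builds on Abe and Long (1999).

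> **Algorithm 2: SquareCB with the regressors of Section 3**
>
> For $t=1,\ldots,T$:
>
> 1. For each arm $i$, compute the prediction $\hat y_i$ that the regressor would make if $x_t=x_{t,i}$. Let $i^\circ$ minimize $\hat y_i$.
> 2. Set $\pi_i=1/(K+\gamma(\hat y_i-\hat y_{i^\circ}))$ for $i\ne i^\circ$, and give the remaining mass to $i^\circ$.
> 3. Draw $i_t\sim\pi$ and update the regressor on $(x_{t,i_t},y_t)$.

**Theorem 4.1 (Regret bound).** *Fix $\eta>0$. Let $\varepsilon=\rho^2\sqrt{H/m}$ in case (S) and $\varepsilon=m^\eta\rho(\rho+\sqrt H)/\sqrt m$ in case (R). Under Assumption 4, with a suitable $\gamma$,*
$$\mathrm{Reg}_{\rm CB}(T)\le C\sqrt K\Big(\sqrt{\rho\log(2mT)}\;T^{3/4}+\varepsilon T\Big).$$

**Theorem 4.2 (Lower bounds).** *With $K=2$ and Assumption 4, both parts of Theorem 3.4 hold for $\mathrm{Reg}_{\rm CB}$. Proposition 3.5 holds for $\mathrm{Reg}_{\rm CB}$ with the bound $c\sqrt\rho\,T^{3/4}$.*

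Call an exponent $\xi$ *attainable* if, for some $\eta>0$, an efficient algorithm has regret $O(T^\xi)$ whenever $H\le T^\eta$. The preceding results combine as follows.

**Corollary 4.3 (Optimal exponents).** *Let $m=\lceil T^\alpha\rceil$ and $\rho=T^\beta$, with $0<\beta\le\min\{\alpha/4,1/2\}$. Under Assumptions 1–3, the infimum of the attainable exponents is*
$$\max\Big\{\frac12+\beta,\ 1+2\beta-\frac\alpha2\Big\}\ \text{ for regression},\qquad \max\Big\{\frac34+\frac\beta2,\ 1+2\beta-\frac\alpha2\Big\}\ \text{ for bandits},$$
*where the bandit is realizable and $K\ge2$ is fixed.*

## 5 Related Work

**Contextual Bandits:** Abe and Long (1999) proved the $T^{3/4}$ rate for linear losses in unbounded dimension. Our statistical lower bounds adapt their use of orthogonal contexts. The NeuCB analyses of Zhou et al. (2020) and Deb et al. (2023) give sufficient widths only.

**Overparameterized Models:** Bai and Lee (2020) go beyond linearization through higher-order expansions of randomized networks. Daniely and Granot (2024) give nearly width-free sample complexity for two-layer networks near initialization, without an efficient algorithm. Proposition 3.6 is an elementary online counterpart.

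Our ReLU algorithm borrows several ideas: convexification over neurons (Bach, 2017), experts indexed by guessed rounds (Ben-David et al., 2009), and the Prod update (Cesa-Bianchi et al., 2007). Selecting vectors far from the current span is reminiscent of adaptive sampling (Deshpande et al., 2006).

**Hardness of Learning Networks:** Klivans and Kothari (2014) and Goel et al. (2017) embed sparse parities in ridge functions, as we do. Daniely et al. (2023) prove hardness for networks with smoothed weights. Doron-Arad et al. (2026) prove conditional hardness of proper online regression for small ReLU networks. These works do not quantify hardness in terms of width and distance from initialization.

## 6 Conclusion

Assuming sparse noisy parity is hard, efficient algorithms pay $\rho^2/\sqrt m$ per round for finite width, up to factors $T^\eta$. Gradient descent attains this for smooth networks, and NeuAnchor attains it for ReLU networks with one hidden layer. We do not settle deep ReLU networks, lower bounds at constant radius, or the optimal dependence on $K$. The running time of NeuAnchor is a polynomial of degree $O(\eta^{-2})$, so a practical version also remains open.

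## Appendix A. Preliminaries for the Analysis

We use the following fact (Vershynin, 2012, Corollary 5.35). For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.

**Lemma A.1 (Conversion).** *Let $p_t$ be the projection of $u_t$ onto $[0,1]$, and let $r_t=p_t-y_t$. Fix $\theta_0$. Suppose that for each $\theta\in\mathcal B_\rho$ there are numbers $u_t^*$, determined by $\theta,x_1,\ldots,x_t$, such that on every sequence*
$$\sum_tr_t(u_t-u_t^*)\le\Lambda,\qquad |u_t^*-F(\theta;x_t)|\le\varepsilon .$$
*Then the square loss regret is at most $2\Lambda+2\varepsilon T$. Under Assumption 4, $\mathbb E\sum_t(p_t-h(x_t))^2\le2\Lambda+\varepsilon^2T$.*

*Proof.* Since $y_t\in[0,1]$, we have $r_t(p_t-u_t)\le0$. By convexity,
$$(p_t-y_t)^2-(F-y_t)^2\le2r_t(p_t-F)\le2r_t(u_t-u_t^*)+2\varepsilon .$$
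Summing gives the first claim.

For the second, take $\theta=\theta^*$ and $h_t=h(x_t)$. The conditional mean of $r_t(u_t-u_t^*)$ is
$$(p_t-h_t)(u_t-h_t)+(p_t-h_t)(h_t-u_t^*)\ge(p_t-h_t)^2-\varepsilon|p_t-h_t|\ge\tfrac12(p_t-h_t)^2-\tfrac12\varepsilon^2.$$
Sum over $t$ and take expectations. ∎

**Lemma A.2 (Sums of experts).** *For any $M$ experts with $|h_{e,t}|\le\sigma_e$ and any set $\mathcal E$ of them, step 4 of Algorithm 1 satisfies*
$$\sum_tr_t\Big(\sum_e\omega_{e,t}h_{e,t}-\sum_{e\in\mathcal E}h_{e,t}\Big)\le2\sqrt T\Big(\max_e\sigma_e+(1+\log M)\sum_{e\in\mathcal E}\sigma_e\Big).$$

*Proof.* Fix $e$ and put $\lambda=1/(2\sqrt T)$ and $l_t=r_th_{e,t}/\sigma_e\in[-1,1]$. The update telescopes:
$$\sum_t\omega_{e,t}l_t=(1/M-\omega_{e,T+1})/\lambda\le1/(M\lambda).$$
We use this bound for $e\notin\mathcal E$. For $e\in\mathcal E$, the inequality $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$ gives
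$$\omega_{e,T+1}\ge1+\log\omega_{e,T+1}\ge1-\log M-\lambda\sum_tl_t-\tfrac14 .$$
Hence $\sum_t(\omega_{e,t}-1)l_t\le(1+\log M)/\lambda$. Multiply each bound by $\sigma_e$ and sum over $e$. ∎

**Lemma A.3 (One random layer).** *Let $\phi$ be as in (S), and let $\|\psi\|$ lie in a fixed compact subset of $(0,\infty)$. Let $V\subseteq\psi^\perp$ be a subspace of dimension at most $cm$, and let $W$ be a standard Gaussian matrix with $m$ rows. With probability $1-Ce^{-cm}$:*

- *at least $cm$ entries of $\phi'(W\psi)$ have absolute value at least $c$;*
- *$c\le\|\phi(W\psi)\|/\sqrt m\le C$;*
- *$\|\mathrm{diag}(\phi'(W\psi))\,Wu\|\ge c\sqrt m\,\|u\|$ for all $u\in V$.*

*Proof.* There is an interval on which $|\phi|$ and $|\phi'|$ are both bounded away from zero. With the stated probability, at least $c_1m$ entries of $W\psi$ lie in this interval and $\|W\psi\|\le C\sqrt m$. This gives the first two claims.

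The restriction of $W$ to $V$ is independent of $W\psi$. Its rows at the selected entries therefore form a Gaussian matrix with at least $c_1m$ rows. For $c\le c_1/4$, the Gaussian singular value bound gives the third claim. ∎

We apply this lemma layer by layer at a fixed input. Before each layer we intersect the current subspace of tangent vectors with $\psi_\ell^\perp$, which costs at most one dimension.

## Appendix B. Proofs of the Regression Upper Bounds

The bounds of Proposition 3.1 and Theorem 3.3 are trivial if $H>m$, so in B.1 and B.3 we assume $H\le m$. Then, with probability $1-C/T$, we have $\|W_\ell\|\le4\sqrt m$ for $\ell\ge2$ and $\|W_1x\|\le4\sqrt m$ for all $x\in\mathcal X$. Failure events of this probability add $O(1)$ to the regret.

On this event, $\|\psi_\ell(x)\|\le C$ and $\|\nabla f_0(x)\|\le C$. Telescoping $\|\vartheta_t-\Delta\|^2$ in step 3 of Algorithm 1 gives
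$$\sum_tr_t\langle\vartheta_t-\Delta,\nabla f_0(x_t)\rangle\le C\rho\sqrt T.\tag{2}$$

### B.1 Smooth Activations (Proof of Proposition 3.1)

Let $\|\Delta\|\le\sqrt m$, and write $\delta$ for the change in a quantity from $\theta_0$ to $\theta$. With $\Phi_\ell=\mathrm{diag}(\phi'(z_\ell))$ at initialization,
$$\delta z_\ell=\delta W_\ell\,\psi_{\ell-1}+W_\ell\,\delta\psi_{\ell-1}+\delta W_\ell\,\delta\psi_{\ell-1},\qquad \delta\psi_\ell=(\Phi_\ell\,\delta z_\ell+R_\ell)/\sqrt m,$$
where $R_\ell$ is the Taylor remainder of $\phi$. Induction on $\ell$ gives
$$\|\delta z_\ell\|\le C\|\Delta\|,\qquad\|\delta\psi_\ell\|\le C\|\Delta\|/\sqrt m,\qquad\|R_\ell\|_1\le C\|\Delta\|^2.$$

Let $b_\ell=\partial f/\partial\psi_\ell$ at initialization, so that $\|b_\ell\|\le C\sqrt m$. Each entry of $b_\ell$ is the inner product of $v$ with an independent vector of norm at most $C$. By Hoeffding's inequality, $\|b_\ell\|_\infty\le C\sqrt H$ for all $\ell$ and $x\in\mathcal X$ with probability $1-C/T$.

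Unrolling the recursion, the linearization error equals
$$\langle\delta v,\delta\psi_L\rangle+\frac1{\sqrt m}\sum_\ell\langle b_\ell,\ R_\ell+\Phi_\ell\,\delta W_\ell\,\delta\psi_{\ell-1}\rangle .$$
Therefore
$$\big|F(\theta;x)-\tfrac12-\langle\nabla f_0(x),\Delta\rangle\big|\le C\|\Delta\|^2\sqrt{H/m}.\tag{3}$$
Run Algorithm 1 without experts, and apply Lemma A.1 with (2) and (3). ∎

### B.2 Few Anchors per Neuron (Proof of Theorem 3.2)

Let $q=m^{1/J}$ and $\mathcal S=\{q^{-1},\ldots,q^{-J}\}$. For $\tau\in\mathcal T$ and $s\in\mathcal S$, define
$$a_\tau=\frac{4\rho^2}{\tau^2},\qquad B_\tau=\mathrm e\,q\,a_\tau\tau+\sqrt{Ja_\tau H},\qquad N_{\tau,s}=\frac{Ja_\tau s}{B_\tau}.$$

Fix $(\tau,s)$. Each neuron $j$ holds a subspace $E$, initially $\{0\}$. Call the neuron *full* if $\dim E=J$. Call it *open at $x$* if it is not full, $|g_j(x)|\le\tau$, and $\mathrm{dist}(x,E)>s$. To *process* $x$ means to add $x$ to the subspace of every neuron that is open at $x$.

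**Step 1: Short lists fill few neurons.** Write $N=N_{\tau,s}$. Fix a list of at most $N$ contexts and process it in order.

If neuron $j$ becomes full, then $|g_j|\le\tau$ on $J$ list elements, each at distance more than $s$ from the span of the preceding ones. Fix such a tuple. Given the preceding values, each value of $g_j$ is Gaussian with standard deviation greater than $s$. So the tuple satisfies these inequalities with probability at most $(\tau/s)^J$. A union bound over tuples gives
$$\Pr(j\text{ becomes full})\le\Big(\frac{\mathrm eN}{J}\cdot\frac\tau s\Big)^J=\Big(\frac{\mathrm e\,a_\tau\tau}{B_\tau}\Big)^J\le q^{-J}=\frac1m.$$

If $N<1$, the list is empty and no neuron is full. Otherwise let $n_0=\lceil8NH\rceil\ge8$. By independence of the neurons, at least $n_0$ of them become full with probability at most $\binom m{n_0}m^{-n_0}\le1/n_0!\le\mathrm e^{-n_0}$.

There are at most $(|\mathcal X|+1)^N\le\mathrm e^{NH}$ lists. Except with probability $\mathrm e^{-7H}$, every list therefore fills at most
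$$8NH=8Ja_\tau sH/B_\tau\le8B_\tau$$
neurons. By a union bound, this holds for all $(\tau,s)$ with probability $1-C/T$. The event depends only on $\theta_0$, and we assume it from now on.

**Step 2: Choosing the anchors.** Fix $\theta\in\mathcal B_\rho$. Let $\tau_j$ be the smallest element of $\mathcal T$ with $\|\Delta_j\|\le\tau_j$, and let $A_\tau=\{j:\tau_j=\tau\}$. Then
$$|A_\tau|\le a_\tau,\qquad\sum_j\tau_j^2\le5\rho^2.\tag{4}$$

For each $(\tau,s)$ separately, go through the rounds in order. Process $x_t$ if at least $B_\tau/s$ neurons of $A_\tau$ are open at $x_t$, and skip it otherwise. The anchors of $j$ are the rounds in which its subspace grows in one of the runs $(\tau_j,s)$, $s\in\mathcal S$. There are at most $J^2$ of them, and they are selected without looking ahead.

Each processed round adds at least $B_\tau/s$ dimensions to the neurons of $A_\tau$, whose total capacity is at most $Ja_\tau$. Hence at most $N_{\tau,s}$ rounds are processed, and Step 1 applies to their list.

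**Step 3: Bounding the error.** After round $t$, fewer than $B_\tau/s$ neurons of $A_\tau$ are open at $x_t$ in run $(\tau,s)$. This holds by definition if $x_t$ was skipped, and none is open if it was processed. At most $8B_\tau$ neurons are full.

Let $d_j=\|x_t-\Pi_{j,t}x_t\|\le1$. This is at most the distance from $x_t$ to the subspace of $j$ in any run $(\tau_j,s)$. Therefore
$$\#\{j\in A_\tau:|g_j(x_t)|\le\tau,\ d_j>s\}\le9B_\tau/s.$$
Each $d_j$ either lies in $(s,qs]$ for some $s\in\mathcal S$ or is at most $1/m$. It follows that
$$\sum_{j\in A_\tau}\mathbf 1\{|g_j(x_t)|\le\tau\}\,d_j\le9JqB_\tau+1.$$

For $j\in A_\tau$, both values of $\Gamma$ in the theorem vanish if $|g_j(x_t)|>\tau$. Otherwise they differ by at most $\tau d_j$. So $A_\tau$ contributes at most $\tau(9JqB_\tau+1)$. Finally,
$$\tau B_\tau=4\mathrm e\,q\rho^2+2\rho\sqrt{JH},\qquad\tau\le2\rho.$$
Summing over the $O(\log2m)$ scales proves the theorem. ∎

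### B.3 Regret of NeuAnchor (Proof of Theorem 3.3)

Fix $\theta$. For each neuron $j$, choose the expert with scale $\tau_j$ and the anchors of Theorem 3.2. Take its coefficients to be $\langle\Delta_j,\bar x_i\rangle/\tau_j$, rounded toward zero. Let $\mathcal E$ be the set of these experts and put
$$u_t^*=\tfrac12+\langle\nabla f_0(x_t),\Delta\rangle+\sum_{e\in\mathcal E}h_{e,t}.$$
This number depends only on anchors up to round $t$, so it is determined by $\theta,x_1,\ldots,x_t$.

By (4) and Cauchy–Schwarz, $\sum_{e\in\mathcal E}\sigma_e\le\sqrt5\rho$. Rounding therefore changes $u_t^*$ by at most $\sqrt5\rho J/m$. Together with (1) and Theorem 3.2, this gives
$$|u_t^*-F(\theta;x_t)|\le Cm^\eta\rho(\rho+\sqrt H)/\sqrt m.$$
By (2) and Lemma A.2, we may take $\Lambda=C\rho\sqrt T\log(2mT)$ in Lemma A.1. ∎

### B.4 Unbounded Computation (Proof of Proposition 3.6)

An expert now consists of $j$, $\tau$, and a point $(\nu,u)$ of a $(\tau/T)$-net of the ball of radius $\tau$ in $\mathbb R^{1+d}$. It outputs
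$$(v_j+\nu)\big(\phi(\langle w_j+u,x\rangle)-\phi(\langle w_j,x\rangle)\big)/\sqrt m,$$
so we may take $\sigma_e=C(\tau+\tau^2)/\sqrt m$. Here $\log M=O(d\log(2mdT))$.

Define $\tau_j$ from $(\delta v_j,\Delta_j)$ as in B.2, and choose the nearest expert for each neuron. By (4), $\sum_{e\in\mathcal E}\sigma_e\le C\rho$. These experts approximate $F-\frac12-\langle\delta v,\psi_1\rangle$ within $C\rho/T$.

The remaining term is linear in the initial features $\psi_1$, and $\|\psi_1(x)\|^2\le CH$ on $\mathcal X$ with probability $1-C/T$. Gradient descent learns it with linear regret $C\rho H\sqrt T$. Lemmas A.2 and A.1 finish the proof. ∎

## Appendix C. Proofs of the Regression Lower Bounds

### C.1 Planting a Parity near Initialization

Let $\kappa=\min\{\eta,\beta\}/10$. Let $\mathcal X$ be the grid of mesh $(mT)^{-6}$ in the unit ball, so that $H=O(d\log T)$. Rounding to $\mathcal X$ is toward zero.

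**Lemma C.1.** *There is $\nu\in(0,\kappa]$ such that the following holds for every fixed $k$, all large $T$, and $k\le n\le T^\nu$. Take either*

- *(a) $d=n+L+1$ and $A=\lfloor\rho^2T^{-3\kappa}\rfloor/\sqrt m$, or*
- *(b) case (R), $d$ as in Theorem 3.4(b), and $A=T^{-3\kappa}\rho\sqrt{d/m}$.*

*With probability $1-(mT)^{-3}$ over $\theta_0$, there are maps $x:\{\pm1\}^n\to\mathcal X$ and $\Xi:\{\pm1\}^n\to\mathbb R$, efficiently computable from $\theta_0$ and independent of $k$, such that:*

1. *$|\Xi(a)|\le AT^\kappa$ and $|\Xi(a)-\Xi(a')|\le A/4$ for all $a,a'$.*
2. *For every $S$ of size $k$ there is $\theta_S\in\mathcal B_\rho$ with*
$$\big|F(\theta_S;x(a))-\tfrac12-\Xi(a)-A\chi_S(a)\big|\le(mT)^{-3}\quad\text{for all }a.$$

In both cases $(mT)^{-1}\le A\le T^{-3\kappa}$.

*Proof.* For continuous nonpolynomial $\phi$, the functions $u\mapsto\phi(\lambda u+\lambda')$ span a dense subspace of $C([-k,k])$ (Leshno et al., 1993). They therefore span all functions on the $k+1$ values of $\sum_{l\in S}a_l$. So there are constants $c_i,\lambda_i,\lambda_i'$, depending only on $k$ and $\phi$, such that
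$$\chi_S(a)=\sum_{i=0}^kc_i\,\phi\big(\langle\mu_i,(1,a)\rangle\big),\qquad\mu_i=(\lambda_i',\lambda_i\mathbf 1_S).\tag{5}$$

We first prove (a). Set
$$s=T^{-\kappa},\qquad Q=\lceil18(1+\alpha)/\kappa\rceil,\qquad D=Q^L,\qquad\nu=\kappa/(4D).$$
There are at most $(d+1)^D\le CT^{\kappa/4}$ monomials of degree at most $D$ in $d$ variables. Write $\psi=\psi_{L-1}$ at initialization and $x_0=e_1/2$. Each event below fails with probability $T^{-\omega(1)}$. In particular, we may assume $\|W_\ell\|\le4\sqrt m$ for all $\ell$, so that $\psi$ is $C$-Lipschitz.

**Step 1: A polynomial model.** Expand the network at the input $x_0+\xi$. At each neuron of the first $L-1$ layers, replace $\phi$ by its Taylor polynomial of degree $Q-1$ around that neuron's preactivation at $x_0$. This gives polynomial maps $\tilde z_\ell(\xi)$ for $\ell\le L$ and $\tilde\psi_\ell(\xi)$ for $\ell<L$, of degree at most $D$. They have the correct values and first derivatives at $\xi=0$.

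We claim that each coefficient of each coordinate of $\tilde z_\ell$, and the norm of each coefficient vector of $\tilde\psi_\ell$, is at most $\mathrm{polylog}\,T$. This follows by induction on $\ell$. Given the earlier layers, a coefficient of $\tilde z_{\ell,j}$ is a centered Gaussian whose standard deviation is the norm of a coefficient vector of $\tilde\psi_{\ell-1}$. A coefficient of a power of $\tilde z_{\ell,j}$ is a sum of $O_D(1)$ products of $O_D(1)$ such coefficients.

Consequently, for $\|\xi\|\le s^{3/4}$,
$$|\tilde z_{\ell,j}(\xi)-\tilde z_{\ell,j}(0)|\le T^{\kappa/4}s^{3/4}\,\mathrm{polylog}\,T\le s^{1/3}.\tag{6}$$
Each Taylor remainder is then at most $Cs^{Q/3}$, and each layer amplifies earlier errors by at most a constant. Writing $\tilde\psi=\tilde\psi_{L-1}$, we obtain
$$\|\psi(x_0+\xi)-\tilde\psi(\xi)\|\le Cs^{Q/3}\le(mT)^{-5}.\tag{7}$$

Let $V$ be the span of the coefficient vectors of $\tilde\psi$. It has dimension at most $CT^{\kappa/4}$ and is independent of $W_L$. Hence every row $w_j$ of $W_L$ satisfies $\|\Pi_Vw_j\|^2\le T^\kappa$.

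**Step 2: The contexts.** Start from $x_0^\perp$ and apply Lemma A.3 through the first $L-1$ layers. This gives a matrix $U$ with $d-L=n+1$ orthonormal columns such that $\partial\psi(x_0)U$ has singular values at least $c$ and range orthogonal to $\psi(x_0)$. The matrix $U$ is found by solving linear equations. Let $P$ be the pseudoinverse of $\partial\psi(x_0)U$. Then $\|P\|\le C$ and
$$P\tilde\psi(U\zeta)=\zeta+G(\zeta),$$
where $G$ contains only terms of degree at least two.

By the coefficient bounds, $G$ is $\frac12$-Lipschitz on $\|\zeta\|\le s^{3/4}$. Since $2s\sqrt{n+1}\le s^{3/4}$, the map $\zeta\mapsto s(1,a)-G(\zeta)$ is a contraction of this ball. Its fixed point $\zeta(a)$ is efficiently computable by iteration.

Let $x(a)$ be $x_0+U\zeta(a)$ rounded to $\mathcal X$. By (7),
$$\mathrm{dist}\big(\psi(x(a)),V\big)\le C(mT)^{-5},\qquad\|P\psi(x(a))-s(1,a)\|\le C(mT)^{-5}.\tag{8}$$
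When $L=1$, the map $\psi$ is the identity. Steps 1 and 2 then use no smoothness, so they also cover case (R).

**Step 3: The network.** Let $N=\lfloor\rho^2T^{-3\kappa}\rfloor$. Divide the first $N(k+1)\le m$ neurons of layer $L$ equally among the types $i=0,\ldots,k$. Give a neuron $j$ of type $i$ the output weight $c_i$ and the row
$$w_j-\Pi_Vw_j+P^\top\mu_i/s.$$
Leave all other parameters unchanged, and call the result $\theta_S$. Its squared distance from $\theta_0$ is at most $CNT^{2\kappa}\le\rho^2$.

By (8), the new preactivation at $x(a)$ is $\langle\mu_i,(1,a)\rangle$ up to $C(\sqrt m+1/s)(mT)^{-5}$. By (5), the modified neurons together output $A\chi_S(a)$ up to $(mT)^{-3}/2$.

To make the offset independent of $k$, also set to zero the output weights of the remaining neurons among the first $N'=\lfloor NT^{\kappa/4}\rfloor\le m$. This adds at most $N'$ to the squared distance, which stays below $\rho^2$. Define
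$$\Xi(a)=-\frac1{\sqrt m}\sum_{j\le N'}v_j\,\phi\big(\langle w_j,\psi(x(a))\rangle\big).$$
This gives property 2. By (6), (7) and the coefficient bounds, $|\Xi|\le AT^{\kappa/4}\,\mathrm{polylog}\,T$, and the oscillation of $\Xi$ is at most $CAT^{\kappa/4}s^{1/3}=o(A)$. This gives property 1.

**Part (b).** Take $\nu=\min\{\kappa,\alpha'/2\}$ and $\Xi=0$. Let $U$ have $n+1$ orthonormal columns, all orthogonal to $w_1,\ldots,w_{\lfloor d/2\rfloor}$. Let $x(a)$ be $U(1,a)/\sqrt{n+1}$ rounded to $\mathcal X$.

With probability $1-Ce^{-cd}$, each sign occurs at least $d/8$ times among $v_1,\ldots,v_{\lfloor d/2\rfloor}$. For each $i$, choose a separate group of $N=\lfloor d/(8k+8)\rfloor$ of these neurons with $v_jc_i\ge0$, and set
$$\Delta_j=\frac{A\sqrt{m(n+1)}}{N}\,|c_i|\,U\mu_i .$$
The squared displacement is at most $C\rho^2T^{-6\kappa}(n+1)\le\rho^2$. By (5) and the homogeneity of ReLU, $F$ equals $\frac12+A\chi_S(a)$ at the unrounded context. Since $F$ is $C\sqrt m$-Lipschitz in $x$, rounding changes it by less than $(mT)^{-3}$. ∎

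### C.2 The Reduction (Proof of Theorem 3.4)

Given $n$, take $T=n^{\lceil1/\nu\rceil}$. Call examples *null* if $b$ is a uniform sign independent of $a$.

It suffices to compute from fresh examples, in time $\mathrm{poly}(T)$, a statistic $Z\in[-1,1]$ with the following property for a known $z_0$. Its mean is at least $z_0$ on null examples, and at most $z_0-1/\mathrm{poly}(T)$ on noisy parity examples.

Indeed, replace $a_l$ in every example by a fresh sign. The examples become null if $l\in S$ and keep their distribution otherwise. Estimating $\mathbb EZ$ for each $l$ recovers $S$. The time is $O(n^c)$ with $c$ independent of $k$, which contradicts Assumption 3.

Suppose an efficient learner has the stated regret, which is $o(AT)$ because $3\kappa<\eta$. Draw $\theta_0$ and run the learner on the contexts $x(a_t)$ with labels $y_t=(1+b_t)/2$. If the construction of Lemma C.1 fails, use arbitrary contexts. Let $Z$ be the learner's average square loss.

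On null examples, $\mathbb EZ\ge1/4$. On parity examples, condition on the event of Lemma C.1 and put $u=F(\theta_S;x(a))-\frac12$. Then
$$\mathbb Eu^2\le CA^2T^{2\kappa}=o(A),\qquad\mathbb E[u\chi_S]\ge3A/4-o(A),$$
where the second bound uses $\mathbb E\chi_S=0$ and the oscillation bound on $\Xi$. The comparator's expected loss per round is therefore
$$\tfrac14+\mathbb Eu^2-\tfrac12\mathbb E[u\chi_S]\le\tfrac14-\tfrac38A+o(A).$$
The average regret and the failure probability are both $o(A)$. Thus $\mathbb EZ\le\frac14-\frac A8$, as required. In part (a), $d,H\le T^\eta$ because $\nu\le\kappa<\eta$. ∎

### C.3 The Statistical Term (Proof of Proposition 3.5)

Let $d=\lfloor\rho\sqrt T\rfloor$, $\epsilon=\rho/\sqrt d\le\sqrt2$, and $\mathcal X=\{0,e_1,\ldots,e_d\}$. We change only $W_1$. Then $F(\theta;0)=\frac12$, and $F(\theta;e_i)$ depends only on column $i$. Call $i$ *good* if moving that column by at most $\epsilon$ can produce every value in $[\frac12-c\epsilon,\frac12+c\epsilon]$. We claim that each $i$ is good with probability at least $c$.

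In case (R), with high probability a constant fraction of the neurons have $g_j(e_i)\ge1$. Moving each of their entries by $uv_j/\sqrt m$, where $|u|\le\epsilon$, changes the output by $u$ times that fraction.

In case (S), the gradient with respect to column $i$ is $\mathsf M^\top v/\sqrt m$, where $\mathsf M=\sqrt m\,\partial\psi_L/\partial z_1$ is independent of $v$. Start from $cm$ first-layer coordinates with $|\phi'|\ge c$ and iterate Lemma A.3. With high probability, $\mathsf M$ has at least $cm-L$ singular values of size at least $c$. For uniform signs,
$$\mathbb E_v\|\mathsf M^\top v\|^2=\|\mathsf M\|_F^2,\qquad\mathbb E_v\|\mathsf M^\top v\|^4\le3\|\mathsf M\|_F^4.$$
By the Paley–Zygmund inequality, the gradient has norm at least $c$ with probability at least $c$. Since $H/m\to0$, the claim follows from (3) and continuity.

For each good $i$, set $h(e_i)=\frac12\pm c'\epsilon$ with an independent uniform sign. The total squared displacement is at most $d\epsilon^2=\rho^2$. Present each good $e_i$ for $\lfloor T/d\rfloor$ rounds with Bernoulli labels of mean $h(e_i)$. In the remaining rounds, present $0$ with fair coin labels.

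Since $\epsilon^2T/d\le4$, Pinsker's inequality shows that, for small $c'$, the histories under the two signs of any $i$ are within total variation $1/2$. Each round with a good context therefore has expected excess loss at least $c\epsilon^2$. There are at least $cT$ such rounds in expectation, and the other rounds have nonnegative expected excess loss. Thus $\mathrm R(T)\ge c\epsilon^2T\ge c\rho\sqrt T$. ∎

## Appendix D. Proofs for Contextual Bandits

**Proof of Theorem 4.1.** We may assume $H\le m$. Lemma 3 of Foster and Rakhlin (2020) states that, for every $h\in[0,1]^K$, the distribution in Algorithm 2 satisfies
$$\sum_i\pi_i\big(h_i-\min_{i'}h_{i'}\big)\le\frac{2K}\gamma+\frac\gamma4\sum_i\pi_i(\hat y_i-h_i)^2.$$
Sum this over the rounds. Apply Lemma A.1 to the selected contexts, using the bounds from Appendix B.1 or B.3. This gives
$$\mathrm{Reg}_{\rm CB}(T)\le\frac{2KT}\gamma+C\gamma\big(\rho\sqrt T\log(2mT)+\varepsilon^2T\big)+C.$$
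Optimizing $\gamma$ proves the theorem. ∎

**Proof of Theorem 4.2.** *Computational bounds.* We construct the statistic required in Appendix C.2. In each round, take two fresh examples $(a_1,b_1)$ and $(a_2,b_2)$, and offer the contexts $x(a_1)$ and $x(a_2)$. If the learner selects arm $i$, return a Bernoulli loss with mean
$$\tfrac12+\Xi(a_i)+2Ab_i\in[0,1].$$
Let $Z$ be the average of the labels $b$ of the selected arms. On null examples $\mathbb EZ=0$, because each selection precedes any use of that round's labels.

On parity examples, the mean loss given the contexts is $\frac12+\Xi(a_i)+A\chi_S(a_i)$. By Lemma C.1, the learner's whole interaction is within total variation $2T(mT)^{-3}$ of the exactly realizable instance $\theta^*=\theta_S$. On the failure event we take $\theta^*=\theta_0$, which has zero regret.

When the two parities differ, the arm with $\chi_S=-1$ is better by at least $A$. A learner with regret $o(AT)$ therefore selects the other arm in only $o(T)$ of these rounds in expectation. The parities differ with probability $1/2$, and rounds in which they agree contribute zero to $\mathbb EZ$. Since $\mathbb E[b\mid a]=\chi_S(a)/2$, we get $\mathbb EZ=-\frac14+o(1)$. This contradicts Assumption 3 as before.

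*Statistical bound.* Use the instance of Appendix C.3, offering $0$ as the second arm. By the same total variation bound, in each round with a good context the learner selects the worse arm with probability at least $1/4$, at cost $c'\epsilon$. Hence
$$\mathrm{Reg}_{\rm CB}(T)\ge c\epsilon T\ge c\sqrt\rho\,T^{3/4}.$$
Both lower bounds extend to $K>2$ by duplicating an arm. ∎
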